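# A Short Proof of the Classification of the Most Difficult Repeated Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated two-player win-lose coordination game (WLC-game), players who share no names for their choices or roles try to select a winning pair of choices. Kuusisto and Rönnholm determined the greatest optimal expected coordination time among such games of each size $m$. They also showed that for $m\neq3$ only the choice matching game $\mathsf{CM}_m$ attains it. We give a short, self-contained proof of their theorem. One inequality provides the lower bounds for all choice matching games, and a divisibility argument on orbits replaces the enumeration of games of size five. The same analysis recovers their results on unique optimal protocols and guaranteed coordination times in two-player choice matching games.

## 1 Introduction

A two-player *win-lose coordination game* is played on a bipartite graph. In each round the players simultaneously pick one node each from their own sides, and they stop when the two nodes are adjacent. They see all earlier picks. However, they have no common names for the nodes or for the sides, so their joint plan, called a *protocol*, must respect all symmetries of the situation. The aim is to minimize the *expected coordination time* (ECT).

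The basic example is the *choice matching game* $\mathsf{CM}_m$, which consists of $m$ disjoint edges. Suppose that the first round of $\mathsf{CM}_3$ fails. Exactly one edge is then unused, and both players can go to it. In $\mathsf{CM}_{100}$ it is much better to stay on the two used edges and toss coins. Another relevant example is the game $\mathsf D$, in which each player has one *centre* and two *leaves*. The players win $\mathsf D$ when exactly one of them picks a centre.

**Our contributions.** We give a new proof of the following result of Kuusisto and Rönnholm [3, Theorems 7.2 and 7.3]. An *$m$-choice game* is a two-player WLC-game whose larger side has $m$ nodes.

**Theorem.** *For every $m\ge1$, the largest optimal ECT of an $m$-choice game is the value below. Up to renaming, it is attained only by the indicated game.*

| Game size | $m\notin\{3,5\}$ | $m=5$ | $m=3$ |
|---|---|---|---|
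| Greatest optimal ECT | $3-\frac2m$ | $\frac73$ | $\frac{1+\sqrt{4+\sqrt{17}}}2$ |
| Attained by | $\mathsf{CM}_m$ | $\mathsf{CM}_5$ | $\mathsf D$ |

The original proof has two laborious parts, and we replace both.

* **Lower bounds for $\mathsf{CM}_m$.** In [2, 3] the cases $m=2,3,4,5$ and $m\ge6$ are proved separately. They use auxiliary lemmas on structurally similar stages, on focal points, and on the optimality of uniform distributions. Here all cases follow from Lemma 5.2, which needs none of these tools.
* **Upper bounds for the exceptional sizes.** For $m=5$, the original proof divides the games by edge counts and degrees, and then inspects lists of 6 and 28 graphs. Proposition 6.2 treats all 5-choice games by one argument. A count of components also removes the list of eight graphs for $m=3$.

**Related work.** Repeated coordination without a common language goes back to Crawford and Haller [1]. Working with accumulated payoffs, they introduced the symmetry restriction on strategies and studied small choice matching games. The model used here is that of [3], whose omitted proofs are in the preprint [2]. There is also a journal version [4], whose full text we have not consulted. Our comparisons are with [3] and its account of the appendices of [2].

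Several ingredients below come from [2, 3]: the two protocols of Section 4, the bound $3-2p$, Proposition 6.1, and the game $\mathsf D$ with its value. We prove everything we use, but claim no novelty for these parts.

**Techniques used.** The lower bound rests on one observation. As long as the history is symmetric, a win on a used edge is at most as likely as a failure on used edges that preserves the symmetry. This lets us bound the optimal remaining time in terms of itself. The resulting inequality is a relative of formula (E) of [3], but it holds for arbitrary protocols and any number of used edges. Symmetric plays were already used in [3] for the worst case. Bounding an infimum in terms of itself is a standard device, applied to a related symmetry-breaking problem by Neely [5].

For $m=5$ we use the familiar fact that two adjacent orbits of coprime sizes are completely joined. The way we then split probability between two orbits extends a protocol given in [3] for one particular game.

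## 2 Preliminaries

**Definition 2.1.** A **game** $G=(C_1,C_2,W)$ is a finite bipartite graph with non-empty sides $C_1,C_2$, edge set $W$ and no isolated nodes. The nodes in $C_i$ are the **choices** of player $i$. It is an **$m$-choice game** if $\max\{|C_1|,|C_2|\}=m$. The game $\mathsf{CM}_m$ has sides $\{a_1,\dots,a_m\}$ and $\{b_1,\dots,b_m\}$ and edges $\{a_i,b_i\}$ for $1\le i\le m$.

**Definition 2.2.** A **renaming** between games is a graph isomorphism that maps each side onto a side. The renamings of $G$ onto itself form a group $\Gamma$. Its elements that exchange $C_1$ and $C_2$ are called **swaps**. The other elements form a normal subgroup $\Gamma_0$ of index at most two.

We identify games that differ by a renaming.

## 3 Repeated WLC-Games

A **profile** is a set $\{a,b\}$ with $a\in C_1$ and $b\in C_2$. It is **winning** if it is an edge. A **stage** is a game together with a finite sequence of non-winning profiles, its **history**. The **initial stage** has the empty history. A renaming acts on a stage by acting on each profile.

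**Definition 3.1.** A **protocol** $\pi$ assigns to each stage $S$ numbers $\pi(S,c)$ that form a probability distribution on each side. The players draw their next choices independently from these distributions. Every protocol is required to be **structural**:
$$\pi(hS,hc)=\pi(S,c)\quad\text{for all renamings }h.$$

To specify a protocol for $G$, it suffices to give a $\Gamma$-invariant rule on the stages that the rule can reach. The rule transfers unambiguously to renamed copies of $G$, and we use uniform distributions at all other stages.

**Definition 3.2.** The **ECT from $S$ with $\pi$**, written $E_\pi(S)$, is the expected number of further rounds up to and including the first winning one. The ECT in $G$ is the ECT from its initial stage. The **optimal ECT** of $G$ is the infimum of this quantity over all protocols.

## 4 Two Protocols for Repeated WLC-Games

An **opening** for $G$ is a $\Gamma$-invariant function on the choices that is a probability distribution on each side. Uniform play is always an opening, and it wins with probability $|W|/(|C_1||C_2|)$.

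**Definition 4.1.** The **wait-or-move protocol** $\mathsf{WM}$ starts with an opening, which is uniform unless stated otherwise. In every later round each player tosses a fair coin. On heads she *waits*, repeating her own first choice. On tails she *moves* to a uniformly random neighbour of the other player's first choice.

**Lemma 4.2.** *With $\mathsf{WM}$, the ECT from every non-initial stage is at most $2$. If the opening wins with probability $p$, the ECT in $G$ is at most $3-2p$.*

*Proof.* The players win whenever one waits and the other moves. This happens with probability $\frac12$ in each round after the first, which proves the first claim. The ECT in $G$ is therefore at most $1+2(1-p)$. ∎

At a stage of $\mathsf{CM}_m$, an edge is **touched** if one of its ends occurs in the history.

**Definition 4.3.** For odd $m$, the **loop avoidance protocol** $\mathsf{LA}$ in $\mathsf{CM}_m$ tells each player to choose uniformly among the untouched edges.

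Each failure of $\mathsf{LA}$ uses up two edges. Its ECT is thus $1+\frac23\cdot1=\frac53$ in $\mathsf{CM}_3$ and $1+\frac45\cdot\frac53=\frac73$ in $\mathsf{CM}_5$.

## 5 Optimal Expected Coordination Times in Choice Matching Games

Fix $m$. We refer to the edges of $\mathsf{CM}_m$ by their indices. It will be enough to study the stages at which the two players are still interchangeable.

**Definition 5.1.** A stage of $\mathsf{CM}_m$ is **paired** if there is a fixed-point-free involution $\tau$ of its touched edges such that every profile in the history has the form $\{a_i,b_{\tau(i)}\}$.

For $0\le n\le m-2$ with $n\equiv m\pmod 2$, let $v_n$ be the infimum of $E_\pi(S)$ over all protocols $\pi$ and all paired stages $S$ with $n$ untouched edges. By Lemma 4.2, $1\le v_n\le2$. Put
$$\lambda_0=2,\qquad\lambda_1=1,\qquad\lambda_n=1+\frac{n-1}{n}\,v_{n-2}\quad(2\le n\le m,\ n\equiv m \bmod 2).$$
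The value of $\lambda_0$ is only a convention.

Consider a paired stage with $n\ge1$ untouched edges. Permuting these edges fixes the stage, so each player gives them equal probabilities. Given that both players pick untouched edges, they win with probability $1/n$, and otherwise reach a paired stage with $n-2$ untouched edges. Their conditional ECT is therefore at least $\lambda_n$. In particular, since the initial stage is paired,
$$\text{every protocol has ECT at least }\lambda_m\text{ in }\mathsf{CM}_m.\tag{1}$$

**Lemma 5.2.** *Whenever $v_n$ is defined, $v_n\ge\min\{2,\lambda_n\}$.*

*Proof.* Let $\pi$ be a protocol and $S$ a paired stage with $n$ untouched edges. Extend $\tau$ by the identity on the untouched edges. The swap $a_i\mapsto b_{\tau(i)}$, $b_i\mapsto a_{\tau(i)}$ fixes $S$, so
$$x_i:=\pi(S,a_i)=\pi(S,b_{\tau(i)}).$$
In particular, both players pick an untouched edge with the same probability $q$. Define
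$$s=\sum_{i\text{ touched}}x_ix_{\tau(i)},\qquad r=\sum_{i\text{ touched}}x_i^2 .$$
The next round has four mutually exclusive outcomes.

| Outcome | Probability | Conditional ECT from $S$ |
|---|---|---|
| A win on a touched edge | $s$ | $1$ |
| A profile $\{a_i,b_{\tau(i)}\}$ with $i$ touched | $r$ | $\ge1+v_n$ |
| Both players pick untouched edges | $q^2$ | $\ge\lambda_n$ |
| Any other profile (necessarily a failure) | $1-s-r-q^2$ | $\ge2$ |

Summing and rearranging gives
$$E_\pi(S)\ \ge\ s\,v_n+q^2\lambda_n+2(1-s-q^2)+(r-s)(v_n-1).\tag{2}$$

By the Cauchy–Schwarz inequality, $s\le r$. Hence the last term of (2) is non-negative, and $s\le\frac12$ because $s+r\le1$.

Let $\mu=\min\{2,\lambda_n\}$ and suppose that $v_n<\mu$. Then (2) yields
$$E_\pi(S)\ge s\,v_n+(1-s)\mu\ge\tfrac12(v_n+\mu).$$
Taking the infimum over $\pi$ and $S$ gives $v_n\ge\mu$, a contradiction. ∎

**Theorem 5.3.** *The optimal ECT of $\mathsf{CM}_m$ is $\frac53$ for $m=3$ and $\frac73$ for $m=5$, attained by $\mathsf{LA}$. For all other $m$ it is $3-\frac2m$, attained by $\mathsf{WM}$.*

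*Proof.* For the indices of the same parity as $m$, Lemma 5.2 gives successively
$$v_0\ge2,\qquad v_1\ge1,\qquad v_2\ge2,\qquad v_3\ge\tfrac53 .$$
For $n\ge4$ we have $v_{n-2}\ge\frac53$ by induction. Thus $\lambda_n\ge1+\frac34\cdot\frac53>2$, and $v_n\ge2$.

Now (1) gives the lower bounds $\frac53$ for $m=3$, $\frac73$ for $m=5$, and $1+2\cdot\frac{m-1}m=3-\frac2m$ otherwise. The protocols of Section 4 attain these bounds. ∎

## 6 The Most Difficult Games of Each Size

We now bound the ECT in the remaining games. For most sizes the uniform opening suffices.

**Proposition 6.1.** *In every $m$-choice game $G\ne\mathsf{CM}_m$, the ECT with $\mathsf{WM}$ is less than $3-\frac2m$.*

*Proof.* We have $|C_1||C_2|\le m^2$, and $|W|\ge m$ because no node is isolated. Equality holds in both only for $\mathsf{CM}_m$. So the uniform opening wins with probability greater than $1/m$, and Lemma 4.2 applies. ∎

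For $m=5$ we choose a better opening.

**Proposition 6.2.** *Every 5-choice game $G\ne\mathsf{CM}_5$ has an opening that wins with probability at least $\frac25$. Hence it has a protocol with ECT at most $\frac{11}5$.*

*Proof.* Assume that $|C_1|=5$. By an orbit we mean an orbit of $\Gamma_0$. Let $X$ be a smallest orbit in $C_1$, so that $|X|\in\{1,2,5\}$. Let $Y\subseteq C_2$ be an orbit joined to $X$ by an edge.

All nodes of $X$ have equally many neighbours in $Y$, and vice versa. So the number $e$ of edges between $X$ and $Y$ is a positive multiple of both $|X|$ and $|Y|$, and
$$\delta:=\frac e{|X||Y|}\ \ge\ \frac1{\gcd(|X|,|Y|)}.\tag{3}$$
Thus $\delta\ge\frac12$ unless $|X|=|Y|=5$. In that case $G$ is regular, with degree at least two since $G\neq\mathsf{CM}_5$, and so $\delta\ge\frac25$. If $X\cup Y$ is $\Gamma$-invariant, uniform play on $X$ and on $Y$ is the required opening.

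Otherwise some swap $\sigma$ does not preserve $X\cup Y$. Since $\Gamma_0$ is normal and contains $\sigma^2$, the swap $\sigma$ acts on the orbits as an involution. So $\sigma Y$ is an orbit in $C_1$ different from $X$. By the minimality of $X$, either $|X|=1$, or $|X|=2$ and $|\sigma Y|=3$. In both cases (3) gives $\delta=1$.

Give probability $\frac12$ to each of $X,\sigma Y\subseteq C_1$ and $Y,\sigma X\subseteq C_2$, spread uniformly within each orbit. This is an opening, because $\Gamma=\Gamma_0\cup\sigma\Gamma_0$. It wins on all of $X\times Y$ and all of $\sigma Y\times\sigma X$, hence with probability at least $\frac14+\frac14$.

The bound on the ECT follows from Lemma 4.2. ∎

It remains to consider $m=3$. Recall that $\mathsf D$ consists of two disjoint three-node paths whose centres belong to different players.

**Proposition 6.3.** *Every 3-choice game $G\ne\mathsf D$ has a protocol with ECT at most $\frac{17}9$.*

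*Proof.* Let the sides have sizes $3$ and $k\le3$. If $G$ is connected, it has at least $k+2$ edges. The uniform opening then wins with probability at least $\frac{k+2}{3k}\ge\frac59$, and Lemma 4.2 applies.

Suppose that $G$ is disconnected. Some component is a single edge, since otherwise there are two components of three nodes each and $G=\mathsf D$. If there is exactly one such component, both players pick it and win at once. If there are at least two, then $G=\mathsf{CM}_3$, where $\mathsf{LA}$ has ECT $\frac53$. ∎

Let
$$\beta=\frac{3+\sqrt{17}}4,\qquad\alpha=\frac{1+\sqrt{4+\sqrt{17}}}2.$$
These are the positive solutions of $2\beta^2-3\beta=1$ and $\alpha^2-\alpha=\beta$.

**Proposition 6.4.** *The optimal ECT of $\mathsf D$ is $\alpha$, and some protocol attains it.*

*Proof.* Give both centres the number $0$. Call a stage *mirrored* if each player's leaves can be numbered $1,2$ so that the players have picked equal numbers in every round. A mirrored stage is *early* if no leaf has been picked, and *late* otherwise. Let $u$ and $w$ be the infima of $E_\pi(S)$ over all protocols and all early, respectively late, stages. Both lie in $[1,2]$ by Lemma 4.2.

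A mirrored stage is fixed by the swap that exchanges equally numbered choices. So both players use the same distribution $(t,x_1,x_2)$ on $0,1,2$. From an early stage, two centres lead to an early stage and any two leaves lead to a late one. Hence
$$E_\pi(S)\ge1+t^2u+(1-t)^2w.\tag{4}$$
From a late stage, equal numbers lead to a late stage, while two differently numbered leaves cost at least one more round. Hence
$$E_\pi(S)\ge1+(t^2+x_1^2+x_2^2)\,w+2x_1x_2\ge1+t^2w+(1-t)^2\,\frac{w+1}2.\tag{5}$$
The last step discards the non-negative term $\frac12(w-1)(x_1-x_2)^2$.

For $A,B>0$, the minimum of $t^2A+(1-t)^2B$ is $AB/(A+B)$, attained at $t=B/(A+B)$. Taking infima in (4) and (5) therefore gives
$$u\ge1+\frac{uw}{u+w},\qquad w\ge1+\frac{w(w+1)}{3w+1}.\tag{6}$$
These inequalities are equivalent to $u^2-u\ge w$ and $2w^2-3w\ge1$. Thus $w\ge\beta$ and $u\ge\alpha$. The initial stage is early, so the lower bound follows.

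To attain it, let each player pick the centre with probability $t_e=\beta/(\alpha+\beta)$ at early stages and $t_l=(\beta+1)/(3\beta+1)$ at late stages. The two leaves get equal probabilities. A non-mirrored stage first arises when both players pick leaves and exactly one of them departs from the first leaf she ever picked. In the next round that player picks her centre and the other picks a uniformly random leaf, which wins.

This rule is structural. It wins each round with probability bounded away from zero, so its ECTs $u'$ from early stages and $w'$ from late stages are finite. They satisfy
$$u'=1+t_e^2u'+(1-t_e)^2w',\qquad w'=1+t_l^2w'+(1-t_l)^2\,\frac{w'+1}2 .$$
This triangular linear system has a unique solution. The pair $(\alpha,\beta)$ solves it, because that pair gives equality in (6) and $t_e,t_l$ are the corresponding minimizers. Hence $u'=\alpha$. ∎

We can now assemble the theorem stated in the introduction.

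**Theorem 6.5.** *Among $m$-choice games, the greatest optimal ECT is $3-\frac2m$ for $m\notin\{3,5\}$, $\frac73$ for $m=5$, and $\alpha$ for $m=3$. It is attained only by $\mathsf{CM}_m$ when $m\ne3$, and only by $\mathsf D$ when $m=3$.*

*Proof.* The named games have these optimal ECTs by Theorem 5.3 and Proposition 6.4. Every other game of the same size has a strictly faster protocol by Propositions 6.1–6.3. Here we use $\frac{11}5<\frac73$ and $\frac{17}9<\alpha$. The latter holds because $(\frac{17}9)^2-\frac{17}9=\frac{136}{81}<\frac74<\beta$. ∎

## 7 Unique Optimal Protocols and Guaranteed Coordination

The proof of the main theorem is complete. We add that Section 5 also yields the rest of the classification of choice matching games in [3]. An optimal protocol is **uniquely** optimal if every optimal protocol agrees with it on all stages that it reaches.

**Corollary 7.1.** *In $\mathsf{CM}_m$, the protocol $\mathsf{WM}$ is uniquely ECT-optimal for $m=2$ and $m\ge6$, and $\mathsf{LA}$ is uniquely ECT-optimal for $m=3,5$. For $m=4$ there is a continuum of optimal protocols that differ in the second round.*

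*Proof.* The lower bounds on $v_n$ in the proof of Theorem 5.3 are attained by $\mathsf{LA}$ or $\mathsf{WM}$. So $v_1=1$, $v_3=\frac53$, and $v_n=2$ otherwise. Let $\pi$ be optimal, and call a paired stage with $n$ untouched edges *tight* if $E_\pi(S)=v_n$. The first round is necessarily uniform. Equality in (1) makes every stage after that round tight.

Let $m=2$ or $m\ge6$, and let $S$ be tight with exactly two touched edges $i,j$. Then (2) reads
$$2\ge2+q^2(\lambda_{m-2}-2)+(x_i-x_j)^2 .$$
Either no edge is untouched or $\lambda_{m-2}>2$. So $q=0$ and $x_i=x_j$, as in $\mathsf{WM}$.

Let $m\in\{3,5\}$, and let $S$ be tight with $n\in\{1,3\}$. Then $v_n=\lambda_n<2$, so (2) forces $s+q^2=1$. Hence $r=0$ and $q=1$, as in $\mathsf{LA}$.

In both cases equality holds in (2), so every stage reached next is again tight. Uniqueness follows by induction.

For $m=4$, use any $q\in[0,1]$ in the second round, with equal probabilities on the two touched edges. If exactly one player then picks an untouched edge, both take that edge in the third round. After any other failure they follow $\mathsf{WM}$. The ECT after the first round is at most $2(1-q)^2+4q(1-q)+2q^2=2$, so every $q$ is optimal. ∎

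The **guaranteed coordination time** (GCT) of a protocol is the least number of rounds within which it wins with certainty, or $\infty$ if there is no such number.

**Corollary 7.2.** *For even $m$, every protocol has infinite GCT in $\mathsf{CM}_m$. For odd $m$, the optimal GCT is $(m+1)/2$, and $\mathsf{LA}$ is uniquely GCT-optimal.*

*Proof.* Consider a paired stage with $n$ untouched edges. If $q<1$, then $r>0$, so the play can fail and reach a paired stage with the same $n$. If $q=1$ and $n\ge2$, it can fail and reach a paired stage with $n-2$ untouched edges.

For even $n$ one of these cases always applies, so a win is never guaranteed. For odd $n$, a guarantee takes at least $(n+1)/2$ further rounds, and at least one more if $q<1$. The protocol $\mathsf{LA}$ has GCT $(m+1)/2$. It is therefore optimal, and a first deviation from it costs at least one round. ∎

## 8 Conclusion

The optimal expected times in all two-player choice matching games follow from the recursion $v_n\ge\min\{2,\,1+\frac{n-1}n v_{n-2}\}$. Its two terms correspond to waiting or moving and to trying untouched edges. The values $v_n$ fall below $2$ only at $n=1$ and $n=3$, which explains why the sizes $3$ and $5$ are exceptional. Every game other than $\mathsf D$ and the choice matching games is handled by a suitable opening followed by $\mathsf{WM}$. Our arguments use the symmetry between exactly two players, and we do not address games with more players.
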